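# Optimal Market-based Task Allocation with Nearly Linear Broadcast Communication for Arbitrary Real Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strategic pricing algorithm of Liu and Shell assigns $n$ robots to $n$ tasks optimally within a number of steps that does not depend on the utilities. It uses $O(n^2)$ price adjustments and $O(n^3)$ messages. This paper presents a randomized market mechanism for robots that share a broadcast channel and a source of randomness. For arbitrary real utilities it always finds an optimal assignment and market-clearing prices. It revises its price schedule $O(n\lg^3 n)$ times and sends $O(n\lg^6 n)$ messages in expectation, each stating a single utility. The message bound is optimal up to logarithmic factors among protocols that never err. To our knowledge, earlier nearly linear bounds grow with the bit length of the utilities, and no subquadratic bound was known for real data. Local computation remains strongly polynomial, although its bound is larger than that of strategic pricing.**

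## I. Introduction

When a team of robots divides up a set of tasks, each robot usually knows only its own utilities. Any optimal allocation method must therefore move information across the team. Markets are attractive here because prices let a robot decide locally which parts of its information are worth reporting.

Liu and Shell [14] designed a market in which a merchant raises the prices of contested tasks until every conflict disappears. Their method is optimal and decentralized. Unlike the basic AUCTION algorithm [2], it is also strongly polynomial, so its bounds hold however the utilities are scaled or spaced. Its message bound, however, exceeds the $n^2$ messages needed to announce the entire utility matrix. Cutting-plane protocols [3] later achieved nearly linear communication for small integer utilities, but they bring back the dependence on the data.

We show that a market can have both properties. The merchant keeps a book of the bids received so far and computes equilibrium prices for that book. It then offers a schedule of slightly randomized rebates, indexed by a clock. The clock stops at the first moment when some robot is attracted to a task on which it has not yet bid. Because objections are heard in clock order, the market follows a path that depends only on the utilities and the random perturbation. We prove that only $O(n\lg^6 n)$ robot–task pairs, in expectation, ever come close to attracting a bid on this path.

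The result (Theorem 5.1) assumes reliable broadcast and shared randomness. It improves the number of messages and price adjustments, and it does not improve centralized running time.

## II. Related Work

### A. Optimal Assignment Algorithms and Communication

The Hungarian method [12] can be implemented in $O(n^3)$ time once the matrix is in one place. Dobzinski, Nisan and Oren [8] studied matching when every bidder holds its own row, and asked for the communication complexity of the exact problem.

The closest earlier result is due to Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [3]. They solve weighted bipartite matching between two parties, deterministically, with $O(n\lg^2 n)$ bits when the weights are polynomially bounded integers (see also [5, 19]). The parties compute a common dual vector from the constraints announced so far, and one of them announces a violated constraint. We use the same pattern of communication. Their count of announcements comes from a volume argument and grows with the bit length of the weights. Proposition 4.1 shows that a deterministic method accepting arbitrary violated constraints needs quadratically many of them on real data. Clarkson's sampling method [7] is independent of the data, but it samples $\Theta(d^2)$ constraints in dimension $d$, which here is the whole matrix.

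Several of our tools are classical. Largest inscribed ellipsoids and their optimality conditions go back to John [10]. They drive the method of Tarasov, Khachiyan and Erlikh [17] and are related to the weighted path of Lee and Sidford [13]. Skipping the scales on which a path is idle is an idea of Vavasis and Ye [18]. Varying one random coefficient while fixing the others is standard in smoothed analysis [1], and shifting exponential perturbations appears in [11]. The dyadic decomposition in Section V-D is the one from the Rademacher–Menshov inequality. Our contribution is the bound on the number of distinct constraints that approach a perturbed path of ellipsoids, together with the mechanism built on it.

### B. Multi-robot Task Allocation Methods

Besides strategic pricing [14], there are distributed versions of the auction [20], simplex [4] and Hungarian [6] methods, as well as methods based on consensus optimization [16]. These four address multi-hop networks, which we do not consider. We know of no earlier method, even with broadcast, that guarantees an optimal assignment for all real utilities after announcing $o(n^2)$ numbers.

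## III. Preliminaries

Let $R$ and $T$ be sets of $n\ge2$ robots and $n$ tasks, and let $E=R\times T$. Each pair $e=(i,j)$ has a real utility $u_e$. We seek a permutation $\varphi$ maximizing $\sum_i u_{i\varphi(i)}$. Prices $p$ *clear the market* for $\varphi$ if $\varphi(i)$ maximizes $u_{ij}-p_j$ over $j$ for every robot $i$. Summing over the robots shows that $\varphi$ is then optimal.

***Definition** 3.1:* In the *broadcast model*, robot $i$ knows row $i$ of the utility matrix, and all robots share random variables that are independent of the matrix. In each synchronous round, any robots may send any number of messages. Every message is heard by all and is counted once. A *bid* is a message $(i,j,u_{ij})$.

Put $d=2n-1$. A vector $y=(\pi_1,\dots,\pi_n,p_1,\dots,p_{n-1})\in\mathbb R^d$ lists profit margins and prices, with $p_n=0$. For $e=(i,j)$, define $a_e$ and the *slack* $s_e$ by
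$$a_e^\top y=\pi_i+p_j,\qquad s_e(y)=a_e^\top y-u_e .$$
We view $E$ as a complete bipartite graph and use a standard fact about its spanning trees. The vectors $a_e$ of such a tree form a basis of determinant $\pm1$. Every other $a_e$, and every coordinate vector, is a combination of them with coefficients in $\{0,\pm1\}$.

***Definition** 3.2:* A *book* is a set $H\subseteq E$ that contains the spanning tree $H_0=\{(i,i),(i,n):1\le i\le n\}$. Its *pricing program* is
$$\text{minimize } g^\top y=(n+2)\sum_i\pi_i+(n+1)\sum_{j<n}p_j\quad\text{subject to } s_e(y)\ge0,\ \ \forall e\in H. \tag{1}$$

This is the usual assignment dual with the classical perturbation against degeneracy. Let $\iota$ be the vector with $\pi\equiv1$ and $p\equiv0$. Then $a_e^\top\iota=1$ for all $e$, and $g^\top\iota=n(n+2)\le d^2$.

***Lemma** 3.1:* Program (1) has a unique optimum $y^H$. There is a spanning tree $S(H)\subseteq H$ on which $s_e(y^H)=0$ and for which $g=\sum_{e\in S(H)}x_ea_e$ with all $x_e\ge1$. This tree contains a perfect matching.

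*Proof.* The dual of (1) is a transportation problem on $H$. Each robot ships $n+2$ units, each task $j<n$ receives $n+1$, and task $n$ receives $2n+1$. It is feasible on $H_0$, so it has an optimal vertex $x$, which is integral and supported on a forest. A component that avoids task $n$ and has $k$ robots and $l$ tasks satisfies $k(n+2)=l(n+1)$. This forces $k=l=0$. Hence the support is a spanning tree, and complementary slackness determines $y^H$.

Any $k\ge1$ robots ship $k(n+2)$ units, whereas $k-1$ tasks receive at most $k(n+1)-1$. Thus the tree satisfies Hall's condition. ∎

Consequently, if $s_e(y^H)\ge0$ for all $e\in E$, the prices in $y^H$ clear the market for any perfect matching of pairs with zero slack.

## IV. Strategic Pricing and Its Cost

In the algorithm of Liu and Shell [14], the merchant selects a task that several robots prefer. Each robot in this clique reports the increase it would tolerate before switching to a task outside the contested set. The merchant raises the contested prices by the smallest report. This either attracts a robot to an unsold task, which ends the stage, or enlarges the clique. There are fewer than $n$ stages with at most $n$ increases each. A direct count therefore gives $O(n^2)$ price adjustments and $O(n^3)$ messages.

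A natural way to save messages is to post a vector $y$ and hear from only one dissatisfied robot. For real utilities, it matters which robot is heard.

***Proposition** 4.1:* Let $n\ge3$ be odd. Suppose a deterministic merchant posts vectors $y$. After each posting it receives an adversarially chosen bid with $s_e(y)<0$, or learns that none exists. Then it needs at least $n^2/4$ postings in the worst case to find an optimal assignment.

*Proof.* Let $k=(n+1)/2$. Partition the robots and tasks so that $|R_1|=|T_2|=k$ and $|T_1|=|R_2|=k-1$. Give utility 2 to $R_1\times T_1$ and $R_2\times T_2$, utility 0 to $R_2\times T_1$, and hidden utilities in $(0,1)$ to $R_1\times T_2$. An optimal assignment uses exactly one pair of $R_1\times T_2$, and that pair has the largest utility among them.

If a hidden pair has $\pi_i+p_j<1$, the adversary reveals it with a utility in $(\max\{0,\pi_i+p_j\},1)$. Otherwise no hidden pair can be violated, and it answers from the known utilities. Each posting reveals at most one of the $k^2$ pairs. While some pair remains hidden, the utilities can be completed so that any proposed assignment is wrong. ∎

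## V. The Proposed Algorithm

The new merchant uses a clock to determine which objection is heard first.

### A. Algorithm Description

Set
$$L=5+\lceil\lg n\rceil,\qquad \delta=1/L,\qquad h=1/L^2,\qquad \epsilon=(200dL)^{-2}.$$
For each pair, draw an independent shared variable $G_e\in\{0,\dots,L^2\}$ with $\Pr[G_e\ge k]=(1-\delta)^k$ for $0\le k\le L^2$. The *markup* of the pair is $\theta_e=1+hG_e\in[1,2]$.

***Definition** 5.1:* A *quote* $q=(z,B)$ consists of $z\in\mathbb R^d$ and a symmetric positive definite $d\times d$ matrix $B$. Given *offsets* $c\in\mathbb R^E$, the *clearance* of $e$ is
$$r_e(q,c)=\frac{a_e^\top z+c_e}{\|Ba_e\|}.$$
For a book $H$, let $Q(H,c)$ be the convex program
$$\text{maximize } f(q)=\ln\det B-g^\top z\quad\text{subject to } a_e^\top z+c_e\ge\theta_e\|Ba_e\|,\ \ \forall e\in H. \tag{2}$$
Section V-B shows that it has a unique optimum $q(H,c)$. Its value is denoted by $\Phi(H,c)$.

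A quote describes the ellipsoid $\{z+Bv:\|v\|\le1\}$ of possible price changes. Program (2) balances the volume of this ellipsoid against the cost of its center.

At *clock* $\beta\ge0$ we use the offsets $c=\beta s(y)$. Changing $y$ only translates the optimal $z$ and leaves all clearances unchanged. We may therefore write $r_e(H,\beta)$ for the clearance of any $e\in E$ at the optimum, without specifying $y$.

***Definition** 5.2:* A *rebate schedule* for $H$ gives each $e\in E$ two right-continuous functions $\rho_e,\rho'_e$ on $[0,\infty)$, each with finitely many constant pieces. Pair $e$ *objects* at $\beta$ if $\beta s_e(y^H)\le\rho_e(\beta)$. It is *invited* at $\beta$ if $\beta s_e(y^H)\le\rho'_e(\beta)$. We require
$$\begin{aligned}
r_e(H,\beta)\le\theta_e+\delta\ &\Rightarrow\ e\text{ objects}\ \Rightarrow\ r_e(H,\beta)\le\theta_e+2\delta,\\
r_e(H,\beta)\le\theta_e+3\delta\ &\Rightarrow\ e\text{ is invited}\ \Rightarrow\ r_e(H,\beta)\le\theta_e+4\delta .
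\end{aligned}\tag{3}$$

For $\beta>0$, pair $(i,j)$ objects exactly when $u_{ij}-\big(p_j-\rho_{ij}(\beta)/\beta\big)\ge\pi_i$. That is, after a personal rebate (which may be negative), task $j$ offers robot $i$ at least its present margin.

Proposition 5.2 constructs a schedule from the bids in $H$ alone. At $\beta=0$ the offsets vanish, so the invitations for the full book $E$ can be computed without knowing any utility.

**Algorithm V.1** CLOCK_MARKET

1. Set $\beta:=0$. Let $H$ consist of $H_0$ and the pairs invited at clock 0 for the book $E$. Collect their bids.
2. Compute $y^H$ and a rebate schedule for $H$.
3. Find the earliest $\beta'\ge\beta$ at which a pair outside $H$ objects.
4. If there is none, return $y^H$ and a perfect matching of pairs in $H$ with zero slack.
5. Collect bids on all pairs outside $H$ that are invited at $\beta'$, and add these pairs to $H$.
6. Set $\beta:=\beta'$ and go to Line 2.

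One pass from Line 2 is a *stage*. If there is an objection in Line 3, an earliest one exists, because the condition is a weak linear inequality on each of finitely many left-closed intervals.

***Theorem** 5.1:* For every real $n\times n$ utility matrix, Algorithm V.1 can be run in the broadcast model with the following guarantees.

1. It always ends with every robot knowing an optimal assignment and market-clearing prices.
2. It always uses $O(n\lg^3n)$ stages and $O(n\lg^4n)$ rounds. Each robot's computation is strongly polynomial, and utilities are only added, subtracted and compared.
3. Every message is a bid, and the expected number of messages is $O(n\lg^6n)$.

The proof occupies the rest of this section and Section VI.

### B. Analysis: Stability of Quotes

The statements in this subsection hold for every choice of markups.

***Lemma** 5.1:* Program $Q(H,c)$ has an optimum $q=(z,B)$. There are multipliers $\lambda_e\ge0$, vanishing unless $e\in H$ and $r_e(q,c)=\theta_e$, such that with $v_e=Ba_e/\|Ba_e\|$ and $w_e=\lambda_e\theta_e\|Ba_e\|$,
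$$g=\sum_e\lambda_ea_e,\qquad \sum_ew_ev_ev_e^\top=I,\qquad \sum_e w_e=d. \tag{4}$$

*Proof.* Write $g=\sum_{H_0}x_ea_e$ with $x_e\ge1$, and put $t_e=a_e^\top z+c_e$. For a feasible quote, $t_e\ge\|Ba_e\|$ on $H_0$. Hadamard's inequality then gives
$$f\le\sum_{e\in H_0}(\ln t_e-x_et_e+x_ec_e).$$
On a feasible superlevel set of $f$, these $t_e$ are thus bounded. Hence $z$ and $B$ are bounded and $\det B$ is bounded away from zero, so the set is compact. The quote $(t\iota,I)$ is strictly feasible for large $t$. An optimum and Karush–Kuhn–Tucker multipliers therefore exist.

Stationarity in $z$ gives the first identity. Stationarity in $B$ gives $BM+MB=2B^{-1}$, where $M=\sum_e\lambda_e\theta_ea_ea_e^\top/\|Ba_e\|$. Solving in an eigenbasis of $B$ yields $M=B^{-2}$. So $BMB=I$, which is the second identity. Its trace is the third. ∎

To compare this optimum with another quote $q'=(z',B')$, define
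$$\zeta=B^{-1}(z'-z),\qquad C=(B^{-1}B'^2B^{-1})^{1/2},\qquad \operatorname{dist}(q,q')=\|\zeta\|+\|C-I\|_F .$$
We have $\|B'a\|=\|CBa\|$ and $a^\top(z'-z)=(Ba)^\top\zeta$ for every $a$. Hence, for $\ell\in[1,3]$,
$$\Big|\big(a_e^\top z'-\ell\|B'a_e\|\big)-\big(a_e^\top z-\ell\|Ba_e\|\big)\Big|\le \ell\operatorname{dist}(q,q')\,\|Ba_e\|. \tag{5}$$
In particular, if $\ell\in[1,3]$ lies between $r_e(q,c)$ and $r_e(q',c)$, then
$$|r_e(q,c)-\ell|\le3\operatorname{dist}(q,q'). \tag{6}$$
We also define
$$\tau_e=\frac{(r_e(q',c)-\theta_e)\|Cv_e\|}{\theta_e},\qquad D=\operatorname{tr}C-d-\ln\det C\ge0,\qquad \Lambda=\sum_ew_e|\tau_e|+D .$$

***Lemma** 5.2:* For every quote $q'$, feasible or not,
$$f(q)-f(q')\ge\sum_ew_e\tau_e+D, \tag{7}$$
$$\operatorname{dist}(q,q')\le6\Lambda+5\sqrt\Lambda. \tag{8}$$
If $q'$ is feasible and $\Delta=f(q)-f(q')\le1$, then $\operatorname{dist}(q,q')\le11\sqrt\Delta$. In particular, the optimum is unique.

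*Proof.* If $w_e>0$, then constraint $e$ is tight at $q$, so
$$v_e^\top\zeta=\theta_e(\tau_e+\|Cv_e\|-1). \tag{9}$$
Using (4), (9) and $\|Cv_e\|\ge v_e^\top Cv_e$, we obtain
$$g^\top(z'-z)=\sum_e\frac{w_e}{\theta_e}v_e^\top\zeta\ \ge\ \sum_ew_e\tau_e+\operatorname{tr}C-d .$$
Since $\det C=\det B'/\det B$, this is (7).

By (4), $\zeta=\sum_ew_e(v_e^\top\zeta)v_e$. For a unit vector $v$, equation (9) and Cauchy–Schwarz give
$$|v^\top\zeta|\le2\sum_ew_e|\tau_e|+2\Big(\sum_ew_e(v^\top v_e)^2\Big)^{1/2}\Big(\sum_ew_e\|(C-I)v_e\|^2\Big)^{1/2}.$$
By (4), the two square roots equal $1$ and $F=\|C-I\|_F$. Thus $\operatorname{dist}(q,q')\le2\sum_ew_e|\tau_e|+3F$.

Now apply the inequality
$$x-1-\ln x\ge\frac{(x-1)^2}{2\max\{1,x\}}\qquad(x>0) \tag{10}$$
to the eigenvalues of $C$. It gives $D\ge F^2/(2+2F)$, so $F\le2D+\sqrt{2D}$. This proves (8). Finally, if $q'$ is feasible, then $\tau_e\ge0$ on $H$, and (7) gives $\Lambda\le\Delta$. ∎

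We will use two consequences of convexity and uniqueness. If $q(H,c)$ is feasible for a larger book, it is that book's optimum. Also, deleting constraints outside $H_0$ that are strictly slack at the optimum does not change it.

The next lemma is the reason that the size of the utilities does not enter our bounds.

***Definition** 5.3:* Offsets $c$ are *normal* for $H$ if they are nonnegative on $H$ and zero on $S(H)$. Their *rounding* is $\bar c_e=\min\{3d,\ \epsilon\lfloor c_e/\epsilon\rfloor\}$.

For example, $\beta s(y^H)$ and its rounding are normal for $H$.

***Lemma** 5.3:* Let $c$ be normal for $H$, and let $q=(z,B)=q(H,c)$.

(a) If $a$ is a coordinate vector or any $a_e$, then $|a^\top z|\le d$ and $\|Ba\|\le d$. Also, $B\succeq I/(3d^2)$.

(b) $-K\le\Phi(H,c)\le0$, where $K=d\ln n+3(n+2)$.

(c) If $\tilde q$ is feasible for $Q(H,\bar c)$ and $f(\tilde q)\ge\Phi(H,\bar c)-\epsilon$, then $\operatorname{dist}(q,\tilde q)\le\delta/12$.

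*Proof.* (a) By Lemma 5.1, $g^\top z=\sum_e\lambda_e(\theta_e\|Ba_e\|-c_e)\le d$. With $S=S(H)$, feasibility and Lemma 3.1 give
$$\sum_{e\in S}\|Ba_e\|\le\sum_{e\in S}a_e^\top z\le g^\top z\le d, \tag{11}$$
where all summands are positive. Expanding $a$ in the tree basis proves the upper bounds.

Since $\theta_e\|a_e\|\le2\sqrt2<3$, the quote $(z+3t\iota,B+tI)$ is feasible for all $t\ge0$. Differentiating $f$ at $t=0$ gives $\operatorname{tr}B^{-1}\le3g^\top\iota\le3d^2$.

(b) The quote $(3\iota/n,I/n)$ is feasible and has value $-K$. Hadamard's inequality and (11) give $f(q)\le\sum_S(\ln\|Ba_e\|-\|Ba_e\|)\le0$.

(c) The quote $(z+\epsilon\iota,B)$ is feasible for $Q(H,\bar c)$. Indeed, either $\bar c_e\ge c_e-\epsilon$, or $\bar c_e=3d$ and (a) applies. Hence $\Phi(H,\bar c)\ge\Phi(H,c)-d^2\epsilon$. As $\bar c\le c$, the quote $\tilde q$ is feasible for $Q(H,c)$. Its value is within $2d^2\epsilon=\delta^2/20000$ of the optimum, so Lemma 5.2 gives the claim. ∎

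### C. Analysis: Global Optimality and Time Complexity

Write $s^*=s(y^E)\ge0$. The merchant does not know this vector, and we use it only in the analysis. Define
$$\mathcal N=\{e\notin H_0:\ r_e(E,\beta)\le\theta_e+4\delta\text{ for some }\beta\ge0\}.$$
This set is determined by the utilities and the markups, without reference to a run of the algorithm.

***Proposition** 5.1:* Algorithm V.1 returns an optimal assignment and clearing prices after $O(n\lg^3n)$ stages. Its book always lies in $H_0\cup\mathcal N$.

*Proof.* We claim that at the start of each stage,
$$r_e(H,\beta)=r_e(E,\beta)>\theta_e+3\delta\qquad\forall e\notin H. \tag{12}$$
By (3), the first book contains every pair with $r_e(E,0)\le\theta_e+3\delta$, and so it contains every tight constraint. Thus (12) holds initially. By (3) again, this book lies in $H_0\cup\mathcal N$.

Assume (12), and suppose Line 3 finds $\beta'$. By (3) we have $\beta'>\beta$, and $r_e(H,\gamma)>\theta_e+\delta$ for all $e\notin H$ and $\gamma\in[\beta,\beta')$.

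Put $s=s(y^H)$. For such $\gamma$, the quote $q(H,\gamma s)$ is feasible for $Q(H,\beta's)$. Conversely, adding $(\beta'-\gamma)(\max_Hs_e)\iota$ to $z$ turns a quote feasible at $\beta'$ into one feasible at $\gamma$. So the optimal values converge as $\gamma\uparrow\beta'$. By Lemma 5.2, the clearances converge too. Therefore $r_e(H,\beta')\ge\theta_e+\delta$ for all $e\notin H$.

It follows that at clock $\beta'$, the optimum for $H$ is the optimum for every larger book, including $E$. By (3), Line 5 adds only pairs of $\mathcal N$ and restores (12).

To count the stages, take a pair $e\notin H$ that objects at $\beta'$. Let $c=\beta's^*$, $q=q(E,c)$ and $q'=q(E,\beta s^*)$. Since $s^*\ge0$, the quote $q'$ is feasible for $Q(E,c)$. Moreover,
$$r_e(q,c)\le\theta_e+2\delta,\qquad r_e(q',c)\ge r_e(E,\beta)>\theta_e+3\delta .$$
By (6), $\operatorname{dist}(q,q')\ge\delta/3$. Lemma 5.2 then gives
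$$\Phi(E,\beta's^*)-\Phi(E,\beta s^*)\ge(\delta/33)^2 .$$
By Lemma 5.3(b), there are at most $1+33^2KL^2=O(n\lg^3n)$ stages.

Finally, each $\rho_e$ is bounded, so a pair with $s_e(y^H)<0$ objects at every sufficiently large clock. No such pair exists when the algorithm stops, and Lemma 3.1 gives optimality. ∎

***Proposition** 5.2:* A rebate schedule with polynomially many pieces can be computed deterministically from the markups and the bids in $H$. Every computation in Algorithm V.1 is strongly polynomial and only adds, subtracts and compares utilities.

*Proof.* A strongly polynomial minimum-cost flow algorithm [15] gives $y^H$ using only these operations on costs. Put $s=s(y^H)$. On $H$, the rounding of $\beta s$ is right-continuous and changes only at the clocks $k\epsilon/s_e$, where $s_e>0$ and $1\le k\le3d/\epsilon$. These clocks divide $[0,\infty)$ into polynomially many intervals.

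On each interval, the data of $Q(H,\bar c)$ are rationals with $O(\lg n)$ bits. By Lemma 5.3(a), we may add the constraints $\|z\|_\infty\le5d$ and $I/(3d^2)\preceq B\preceq d^2I$. The resulting body has polynomial diameter and contains a ball of constant radius about $(4\iota,I)$. The function $f$ has a polynomial Lipschitz constant on it. The ellipsoid method for concave maximization [9, Ch. 4] therefore finds, in time polynomial in $n$, a rational quote $(\tilde z,\tilde B)$ as in Lemma 5.3(c). Exact feasibility is obtained by solving to higher accuracy and adding a small multiple of $\iota$ to $\tilde z$.

Let $\beta$ lie in the interval, and let $(z,B)=q(H,\beta s)$. For any $e\in E$,
$$r_e(H,\beta)\le\theta_e+\kappa\iff\beta s_e\le(\theta_e+\kappa)\|Ba_e\|-a_e^\top z. \tag{13}$$
Define $\rho_e$ and $\rho'_e$ on the interval by evaluating the last expression at $(\tilde z,\tilde B)$, with $\kappa=3\delta/2$ and $\kappa=7\delta/2$ respectively. Round each result to a rational within $\delta/(12d^2)$.

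By (5) and Lemma 5.3(c), replacing the quote causes an error of at most $\delta\|Ba_e\|/4$. By Lemma 5.3(a), so does the rounding. Together with (13), this proves (3).

Every clock used is zero or a rational of polynomial length divided by a slack $s_e(y^H)$ for some book $H$. Such a slack is a signed sum of at most $2n$ utilities. After cross-multiplying, every test involving clocks asks for the sign of an integer combination of utilities with coefficients of polynomial length. Repeated doubling evaluates it with polynomially many additions. For rational input, all numbers have size polynomial in the input size. ∎

### D. Analysis: The Number of Bids

It remains to bound $|\mathcal N|$. For $e\notin H_0$, let
$$X_e(c)=r_e\big(q(E\setminus\{e\},c),\,c\big)$$
be the clearance that $e$ would have if the merchant ignored it. This quantity does not depend on $\theta_e$. If $X_e(c)\ge\theta_e$, then $q(E,c)=q(E\setminus\{e\},c)$, so $X_e(c)$ is the actual clearance.

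The following deterministic lemma says that few pairs matter substantially at any one time. It also charges the pairs that come to matter to the growth of $\Phi$.

***Lemma** 5.4:* Let $c'\le c$ coordinatewise. Among the pairs outside $H_0$:

(a) at most $600d/h$ satisfy $X_e(c)+h\le\theta_e$;

(b) at most $4800\big(\Phi(E,c)-\Phi(E,c')\big)/h^2$ satisfy $X_e(c)+h\le\theta_e\le X_e(c')-h$.

*Proof.* Let $q=q(E,c)$, with weights $w$ from Lemma 5.1. We first show that
$$X_e(c)+h\le\theta_e\ \Rightarrow\ w_e\ge h/600. \tag{14}$$
Apply Lemma 5.2 to $q'=q(E\setminus\{e\},c)$, and put $t=\operatorname{dist}(q,q')$. Since $q$ satisfies constraint $e$, inequality (5) with $\ell=\theta_e$ gives $\tau_e\ge-t$. The hypothesis gives $\tau_e\le-h\|Cv_e\|/2\le-h(1-t)/2$. Hence $t\ge h/3$.

All other $\tau_{e'}$ are nonnegative, and $f(q')\ge f(q)$. So (7) yields $\Lambda\le2w_e|\tau_e|\le2w_et$, and (8) becomes
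$$t\le12w_et+5\sqrt{2w_et}.$$
Either $w_e\ge1/24$ or $t\le200w_e$. This proves (14), and (a) follows from $\sum_ew_e=d$.

For (b), apply Lemma 5.2 instead to $q'=q(E,c')$, which is feasible for $Q(E,c)$. Put $\Delta=f(q)-f(q')$. A counted pair has $r_e(q',c)\ge r_e(q',c')=X_e(c')\ge\theta_e+h$, so $\tau_e\ge h\|Cv_e\|/2$. The counted pairs with $\|Cv_e\|\ge1/2$ therefore have total weight at most $(4/h)\sum_ew_e\tau_e$.

For the other counted pairs, let $P$ be the positive part of the symmetric matrix $I-C$. Then
$$\|Pv_e\|\ge v_e^\top(I-C)v_e\ge1-\|Cv_e\|>1/2 .$$
By (4) and (10), $\sum_ew_e\|Pv_e\|^2=\|P\|_F^2\le2D$. These pairs thus have total weight at most $8D$.

By (7), all counted pairs together have weight at most $8\Delta/h$. Each has weight at least $h/600$ by (14). ∎

The random markups let us pass from pairs that matter substantially to pairs that merely come close to the path.

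***Proposition** 5.3:* For every utility matrix, $\mathbb E|\mathcal N|=O(n\lg^6n)$.

*Proof.* **Discretizing the clock.** As $\beta$ increases, the rounding of $\beta s^*$ takes at most $1+3dn^2/\epsilon$ values. List them as $c^0\le c^1\le\dots\le c^{2^J-1}$, repeating the last if necessary, with $J=O(L)$. They are normal for $E$ and do not depend on the markups. Abbreviate $X_e(c^k)$ by $X_e^k$.

Let $e\in\mathcal N$, with $\beta$ as a witness, and let $c^k$ be the rounding of $c=\beta s^*$. We claim that
$$X_e^k\le\theta_e+5\delta. \tag{15}$$
Otherwise $q'=q(E,c^k)$ would satisfy $r_e(q',c)\ge r_e(q',c^k)=X_e^k>\theta_e+5\delta$. Then (6) would give $\operatorname{dist}(q(E,c),q')\ge\delta/3$, contrary to Lemma 5.3(c).

**Finding a dyadic crossing.** For $1\le j\le J$, a *link of level $j$* is a pair of indices $(b,b+2^{J-j})$, where $0\le b<2^J$ is a multiple of $2^{J-j+1}$. Define the possibly empty intervals
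$$\mathcal I_e^0=[X_e^0+h,\infty),\qquad \mathcal I_e^{b,b'}=[X_e^{b'}+h,\ X_e^{b}-h]\quad\text{for each link }(b,b').$$
None of them depends on $\theta_e$.

Let $k_j$ be obtained from $k$ by clearing all but the leading $j$ of its $J$ binary digits. Put $m_j=5L+2(J-j)$. Since $k_J=k$ and $m_Jh=5\delta$, inequality (15) shows that there is a least $j$ with $X_e^{k_j}\le\theta_e+m_jh$.

If $j=0$, then $\theta_e+(m_0+1)h\in\mathcal I_e^0$. If $j>0$, then $X_e^{k_{j-1}}>\theta_e+(m_j+2)h$. In that case $k_{j-1}\ne k_j$, these two indices form a link of level $j$, and
$$\theta_e+(m_j+1)h\in\mathcal I_e^{k_{j-1},k_j}.$$

**Shifting the markup.** Put $A=(1-\delta)^{-(m_0+1)}$, which is $O(1)$ because $m_0=O(L)$. Call $e$ *exceptional* if $G_e+m_0+1>L^2$. This has probability at most $A(1-\delta)^{L^2}\le A/n$.

For integers $t\ge0$ and $0\le m\le m_0+1$ with $t+m\le L^2$, we have $\Pr[G_e=t]\le A\Pr[G_e=t+m]$. Conditioning on the other markups therefore gives, for each interval $\mathcal I$ defined above,
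$$\Pr[e\text{ is not exceptional and }\theta_e+mh\in\mathcal I]\le A\Pr[\theta_e\in\mathcal I].$$
A union bound now yields
$$\mathbb E|\mathcal N|\le An+A\,\mathbb E\,\#\{e:\theta_e\in\mathcal I_e^0\}+A\sum_{(b,b')}\mathbb E\,\#\{e:\theta_e\in\mathcal I_e^{b,b'}\},$$
where the sum is over all links and the counts are over $e\notin H_0$.

Lemma 5.4 bounds these counts. The links of one level span disjoint ranges of indices. Their increments $\Phi(E,c^{b'})-\Phi(E,c^b)$ thus sum to at most $K$, by monotonicity and Lemma 5.3(b). Hence
$$\mathbb E|\mathcal N|\le A\Big(n+\frac{600d}{h}+\frac{4800JK}{h^2}\Big)=O(n\lg^6n).\qquad∎$$

## VI. Algorithm Decentralization

The merchant's calculations are deterministic functions of the book and the shared markups. Every robot can repeat them, so prices and schedules are never transmitted. Robot $i$ uses its own row to determine which of its pairs object or are invited. Lines 1 and 5 thus take one round each.

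For Line 3, each robot computes its *key*. This is the earliest clock, at or after $\beta$, at which one of its pairs outside $H$ objects, or $\infty$ if there is none. The team finds the least key by the standard method of random order.

**Algorithm VI.1** EARLIEST_OBJECTION

1. Take a fresh shared uniformly random ordering of the robots, and set $\beta':=\infty$.
2. In round $l=0,\dots,\lfloor\lg n\rfloor$, consider the robots in positions $2^l,\dots,2^{l+1}-1$. Each one whose key is below $\beta'$ broadcasts a bid that attains its key.
3. After each round, all robots compute the keys of the bids just heard and lower $\beta'$ to their minimum.

These bids serve only to locate $\beta'$. The book changes only as Algorithm V.1 prescribes.

A robot speaks in round $l$ only if its key is strictly below those of the first $2^l-1$ robots. For each position, this has probability at most $2^{-l}$. Conditioned on the earlier stages, each round therefore carries at most one message in expectation.

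*Proof of Theorem 5.1.* Propositions 5.1 and 5.2 give optimality, the number of stages and the bound on computation. Each stage takes $O(\lg n)$ rounds. Over all stages, Algorithm VI.1 sends $O(n\lg^4n)$ messages in expectation. Every other message adds a new pair of $H_0\cup\mathcal N$ to the book. By Proposition 5.3, the expected number of these is $O(n\lg^6n)$. ∎

## VII. A Lower Bound

A standard rectangle argument shows that only logarithmic factors can be removed from the message bound.

***Proposition** 7.1:* Consider a protocol in the broadcast model after which the robots always output their own tasks in an optimal assignment. On some input it sends at least $\lfloor n/2\rfloor/2$ messages in expectation, whatever the messages may contain.

*Proof.* For each $k\le n/2$, let robots $2k-1$ and $2k$ value task $2k-1$ at independent uniform values from $\{1,3\}$ and $\{2,4\}$, respectively. Both value task $2k$ at 1. All other utilities are zero. The sum of the column maxima is attainable, so task $2k-1$ must go to the robot that values it more.

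Fix the randomness and the rows of the other robots. All runs in which these two robots are silent have the same transcript. The values for which both are silent therefore form a product set. On this set the winner is determined by either robot's value alone, so it is constant. The set thus contains at most two of the four possibilities, and one of the two robots speaks with probability at least $1/2$. Summing over $k$ and averaging over the inputs proves the claim. ∎

## VIII. Discussions and Future Work

(1) If there are fewer robots than tasks, we add dummy robots with public zero utilities. The theorem then holds with $n=|T|$.

(2) The analysis does not depend on who holds which entry. The same bounds hold for any partition of the matrix among at most $n$ parties. For $b$-bit integer utilities, the bids contain $O(n(b+\lg n)\lg^6n)$ bits in expectation. For polynomially bounded integers and two parties, the protocol of [3] has fewer logarithmic factors and is deterministic.

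(3) The saving in messages has a cost. Our constants are large, the bound on local computation is a polynomial of high degree, and prices may fall as well as rise. The result is asymptotic, and we report no experiments. We also assume that the robots follow the protocol and hear every broadcast.

It remains open whether a deterministic protocol can use nearly linearly many bids for real utilities. It would also be useful to attain our message bound with ascending prices and inexpensive local computation.

## IX. Conclusions

We have described a merchant who offers randomized rebates and hears objections in clock order. With broadcast and shared randomness, the mechanism has three properties:

i.) Optimality: It always returns an optimal assignment and clearing prices, for arbitrary real utilities.

ii.) Independence of the data: Its computation is strongly polynomial, and it revises its price schedule $O(n\lg^3n)$ times.

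iii.) Nearly linear communication: It sends $O(n\lg^6n)$ bids in expectation, whereas every protocol that never errs needs $\Omega(n)$ messages.
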